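\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pF}{\partial_F}
\newcommand{\pL}{\partial_L}
\newcommand{\pu}{\partial_{L,u}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\s}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Penalty Proof of the Kipka--Gupta Theorem\\ on Approximately Critical Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kipka and Gupta obtained necessary conditions, of maximum principle type, for a control to be critical or approximately critical in a finite-horizon discrete-time problem on finite-dimensional manifolds, with $C^1$-smooth update maps, locally Lipschitz costs, and closed control sets. We give a short, self-contained proof of their theorem under its original hypotheses. The proof minimizes a quadratic penalty function, and the costates appear as scaled residuals of the state equation. It needs only compactness and elementary differentiation; Subbotin's theorem, subdifferential calculus, and the variational equation are not used. With one more penalty term, the argument gives necessary conditions for local minimizers under closed state or mixed constraints.
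\end{abstract}

\section{Introduction}

In discrete time the Pontryagin maximum principle generally takes the form of an adjoint recursion together with a variational inequality in the control; an actual maximum condition requires further hypotheses such as convexity (see \cite{boltyanskii,mordukhovich}). Kipka and Gupta \cite{KG} developed this theory on smooth manifolds for costs
\begin{equation}
\label{eq:J}
J(\s{u}) = \ell(q_n) + \sum_{i=0}^{n-1} L_i(q_i,u_i)
\end{equation}
with $\ell$ and $L_i$ locally Lipschitz. Their paper is built on one result, \cite[Theorem 2.2]{KG}, which applies to every \emph{$\Delta$-critical} control, that is, every control at which $J$ decreases no faster than $\Delta$ along unit Clarke tangent directions. Such a control need not be a minimizer, and the conclusion is stated with limiting subgradients.

The proof in \cite{KG} computes the first variation of the trajectory, applies a theorem of Subbotin \cite{subbotin} to the set of these variations, splits the resulting subgradient among the stages, and recovers the costates by rearranging a double sum. The nonsmooth difficulty lies in Subbotin's theorem, which is quoted from \cite{CLSW}.

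Simple proofs have been given for related statements. Assif, Chatterjee, and Banavar \cite{ACB} treat minimizers of constrained problems with continuously differentiable data, by embedding the state manifold in Euclidean space and quoting a Euclidean maximum principle. Shvartsman \cite{shvartsman} derives a nonsmooth discrete maximum principle for optimal controls from a multiplier rule and a chain rule. Both arguments concern minimizers, and both rest on multiplier theorems proved elsewhere. Here we prove the full theorem of Kipka and Gupta directly from the definitions.

\subsection{Organization and Contributions}

Section \ref{sec:main} contains the theorem and its proof. We allow the states to violate the state equation, allow the control seen by the cost to differ from the control seen by the dynamics, and charge quadratically for both discrepancies. At a minimizer of the penalized cost each $L_i$ is touched from below by a smooth function, which supplies a subgradient. Differentiating the penalty in the states gives the adjoint equation, and differentiating it in the controls gives the variational inequality. A single passage to the limit completes the proof. Section \ref{sec:constraints}, which is not needed for the main theorem, applies the same argument to constrained minimizers, and Section \ref{sec:discussion} compares the proof with the original.

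The method has classical sources. Penalty proofs of the multiplier rule go back to Beltrami \cite{beltrami} and McShane \cite{mcshane}, and our choice of the penalty parameter is McShane's. Penalization of the state equation is the idea of Balakrishnan's $\ve$-technique \cite{balakrishnan}. Duplicating a variable to separate nonsmooth terms is standard in Mordukhovich's method of metric approximations \cite{mordukhovich} and in the circle of ideas around Subbotin's theorem and the Clarke--Ledyaev inequality \cite{subbotin,CL,CLSW}. The contribution of this paper is to combine these devices in one function that yields all the conclusions for $\Delta$-critical controls at once.

\subsection{Definitions, Notations, and Standing Assumptions}

We keep the setting and notation of \cite{KG}. Let $Q, U_0, \dots, U_{n-1}$ be finite-dimensional smooth manifolds, let $\U_i \subseteq U_i$ be closed, and put $\cU = \U_0 \times \dots \times \U_{n-1}$. Sequences are written in bold. The initial state $q_0 \in Q$ is fixed, and maps $F_i : Q \times U_i \to Q$ assign to each $\s{u} \in \prod_i U_i$ the \emph{state sequence}
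\[
q_{i+1} = F_i(q_i,u_i) \qquad (0 \le i \le n-1).
\]
Thus \eqref{eq:J} defines $J$ on all of $\prod_i U_i$. We write $D_qF_i$ and $D_uF_i$ for the partial derivatives of $F_i$, and a star for their adjoints.

\medskip
\noindent\textbf{Standing Assumptions:} \emph{Each $F_i$ is of class $C^1$; the costs $\ell : Q \to \R$ and $L_i : Q \times U_i \to \R$ are locally Lipschitz in charts; and each $U_i$ carries a Riemannian metric $g_i$.}
\medskip

The product metric is denoted by $g$. Under these assumptions $J$ is locally Lipschitz.

\subsubsection{Nonsmooth Analysis}

Let $M$ be a manifold and $x \in M$.

\begin{definition}
The \emph{lower Dini derivative} of a locally Lipschitz function $f$ in the direction $v \in T_xM$ is
\[
\underline{D}f(x;v) = \liminf_{t \downarrow 0} \frac{f(\gamma(t)) - f(x)}{t},
\]
where $\gamma$ is any smooth curve with $\gamma(0) = x$ and $\gamma'(0) = v$.
\end{definition}

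\begin{definition}
Let $f : M \to \R \cup \{\infty\}$ be lower semicontinuous and finite at $x$. The \emph{Fr\'echet subdifferential} $\pF f(x)$ consists of the covectors $dh(x)$, where $h$ is $C^1$ and $f - h$ has a local minimum at $x$. The \emph{limiting subdifferential} $\pL f(x)$ consists of the limits of sequences $\xi_j \in \pF f(x_j)$ with $x_j \to x$ and $f(x_j) \to f(x)$. We write $\pu L_0(q_0,u_0)$ for the limiting subdifferential of $L_0(q_0,\cdot)$ at $u_0$.
\end{definition}

\begin{definition}
For a closed set $S \ni x$, let $\chi_S$ equal $0$ on $S$ and $\infty$ elsewhere. The \emph{limiting normal cone} is $N_S^L(x) = \pL \chi_S(x)$, and the \emph{Clarke tangent cone} is
\[
T_S^C(x) = \{ v \in T_xM : \langle \xi, v \rangle \le 0 \text{ for all } \xi \in N_S^L(x) \}.
\]
\end{definition}

As an intersection of half-spaces, $T_S^C(x)$ is a closed convex cone. All of these objects may be computed in a chart, because charts preserve local minima and $C^1$ functions, and a test function $h$ defined near $x$ can be extended with a cutoff. In a chart we identify covectors with vectors and write $|\cdot|$ for the Euclidean norm. We need two immediate consequences of the definitions.

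\begin{lemma}
\label{lem:facts}
\textup{(i)} If $f$ is Lipschitz with constant $C$ near $x \in \R^d$ and $\xi \in \pF f(x)$, then $|\xi| \le C$.

\textup{(ii)} If $\s{u} \in \cU$ and $v \in T_{\U_i}^C(u_i)$, then $(0,\dots,0,v,0,\dots,0) \in T_{\cU}^C(\s{u})$.
\end{lemma}

\begin{proof}
For (i), note that $Ct|\xi| \ge f(x + t\xi) - f(x) \ge t|\xi|^2 + o(t)$ as $t \downarrow 0$. For (ii), freezing all variables but the $i$th shows that the $i$th component of a Fr\'echet subgradient of $\chi_{\cU}$ is a Fr\'echet subgradient of $\chi_{\U_i}$. In the limit, every $\xi \in N_{\cU}^L(\s{u})$ has $\xi_i \in N_{\U_i}^L(u_i)$, and so $\langle \xi_i, v \rangle \le 0$.
\end{proof}

\section{Necessary Conditions for Approximately Critical Controls}
\label{sec:main}

\begin{definition}
Let $\Delta \ge 0$. A control $\s{u} \in \cU$ is \emph{$\Delta$-critical} for $J$ if
\[
\underline{D}J(\s{u};\s{w}) \ge -\Delta \|\s{w}\|_g \qquad \text{for all } \s{w} \in T_{\cU}^C(\s{u}).
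\]
\end{definition}

The following is \cite[Theorem 2.2]{KG}. Its conclusions are a transversality condition, an adjoint equation, and an approximate first-order form of the maximum condition.

\begin{theorem}
\label{thm:main}
Let the standing assumptions hold, and let $\s{u} \in \cU$ be $\Delta$-critical for $J$, with state sequence $\s{q}$. Then there are subgradients
\begin{equation}
\label{eq:subgradients}
\begin{gathered}
b_0 \in \pu L_0(q_0,u_0), \qquad a_n \in \pL \ell(q_n), \\
(a_i,b_i) \in \pL L_i(q_i,u_i) \qquad (1 \le i \le n-1)
\end{gathered}
\end{equation}
such that the costates $p_i \in T_{q_i}^*Q$ defined by
\begin{equation}
\label{eq:adjoint}
p_n = -a_n, \qquad p_i = -a_i + D_qF_i(q_i,u_i)^* p_{i+1} \quad (1 \le i \le n-1)
\end{equation}
satisfy, for $0 \le i \le n-1$ and all $v \in T_{\U_i}^C(u_i)$,
\begin{equation}
\label{eq:max}
-\Delta \|v\|_g \le \langle b_i - D_uF_i(q_i,u_i)^* p_{i+1}, v \rangle .
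\end{equation}
\end{theorem}

\begin{proof}
Work in charts centered at each $q_i$ and each $u_i$, the latter chosen so that $g_i$ is Euclidean at the origin. Then $\s{u} = 0$, $\s{q} = 0$, and $K = T_{\cU}^C(\s{u})$ is a closed convex cone in a Euclidean space. Add a constant to $\ell$ so that $J(0) = 0$. Choose $R, C > 0$ so that, within distance $R$ of the origins, the $F_i$ are defined in these charts and $J, \ell, L_i$ are Lipschitz with constant $C$. Fix $0 < \ve < R$.

\medskip
\emph{Step 1: A strict minimum.} There is $\rho \in (0,\ve)$ such that
\begin{equation}
\label{eq:strict}
J(\s{v}) + (\Delta + \ve)|\s{v}| > 0 \qquad (\s{v} \in K,\ 0 < |\s{v}| \le \rho).
\end{equation}
Otherwise there are $t_j \downarrow 0$ and unit vectors $\s{w}_j \in K$ with $J(t_j\s{w}_j) \le -(\Delta+\ve)t_j$, and we may assume $\s{w}_j \to \s{w} \in K$. Then $J(t_j\s{w})/t_j \le -(\Delta+\ve) + C|\s{w}_j - \s{w}|$. Hence $\underline{D}J(0;\s{w}) \le -(\Delta+\ve)$ with $|\s{w}| = 1$, contrary to $\Delta$-criticality.

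\medskip
\emph{Step 2: Penalization.} Let $z = (\s{r},\s{c},\s{v})$ consist of states $\s{r} = (r_i)_{i=1}^n$ and two control sequences $\s{c},\s{v}$, and set $r_0 = 0$. On the compact set $B = \{ z : |z| \le \rho,\ \s{v} \in K \}$ define
\begin{align*}
\Lambda(z) &= \ell(r_n) + \sum_{i=0}^{n-1} L_i(r_i,c_i) + (\Delta+\ve)|\s{v}|, \\
P(z) &= \frac12 \sum_{i=0}^{n-1} \Big( |r_{i+1} - F_i(r_i,v_i)|^2 + |c_i - v_i|^2 \Big).
\end{align*}
If $P(z) = 0$, then $\s{c} = \s{v}$ and $\s{r}$ is the state sequence of $\s{v}$. If also $z \ne 0$, then $\s{v} \ne 0$, and \eqref{eq:strict} gives $\Lambda(z) > 0$. So $P$ is positive on the compact set $\{ z \in B : |z| = \rho,\ \Lambda(z) \le 0 \}$, and we can fix $k > 0$ with $\Lambda + kP > 0$ at every point of $B$ with $|z| = \rho$. Since $\Lambda + kP$ vanishes at $0$, it attains its minimum over $B$ at a point $z$ with $|z| < \rho$.

\medskip
\emph{Step 3: Differentiation.} At this point $z$, put
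\begin{equation}
\label{eq:multipliers}
a_i = -k\nabla_{r_i}P, \qquad b_i = -k\nabla_{c_i}P, \qquad p_{i+1} = k\big(r_{i+1} - F_i(r_i,v_i)\big).
\end{equation}
Each of the blocks $c_0$, $(r_i,c_i)$, and $r_n$ can be varied freely and appears in only one term of $\Lambda$. Freezing the other variables and taking $h = -kP$ in the definition of $\pF$, we get
\begin{equation}
\label{eq:frechet}
\begin{gathered}
b_0 \in \pF \big(L_0(0,\cdot)\big)(c_0), \qquad a_n \in \pF \ell(r_n), \\
(a_i,b_i) \in \pF L_i(r_i,c_i) \qquad (1 \le i \le n-1).
\end{gathered}
\end{equation}
Computing $\nabla_{r_i}P$ gives
\begin{equation}
\label{eq:approx-adjoint}
a_n = -p_n, \qquad a_i = -p_i + D_qF_i(r_i,v_i)^* p_{i+1} \quad (1 \le i \le n-1).
\end{equation}
Also $b_i = k(v_i - c_i)$, so that $k\nabla_{v_i}P = b_i - D_uF_i(r_i,v_i)^* p_{i+1}$. Now let $\s{w} \in K$ and replace $\s{v}$ by $\s{v} + t\s{w}$. For small $t > 0$ this keeps $z$ in $B$, because $K$ is a convex cone, and it raises $\Lambda$ by at most $(\Delta+\ve)t|\s{w}|$. Minimality of $z$ yields, as $t \downarrow 0$,
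\begin{equation}
\label{eq:approx-max}
-(\Delta+\ve)|\s{w}| \le \sum_{i=0}^{n-1} \langle b_i - D_uF_i(r_i,v_i)^* p_{i+1}, w_i \rangle \qquad (\s{w} \in K).
\end{equation}

\medskip
\emph{Step 4: The limit.} Let $\ve \downarrow 0$, so that $z \to 0$. By \eqref{eq:frechet} and Lemma \ref{lem:facts}(i), the $a_i$ and $b_i$ are bounded by $C$ and therefore converge along a sequence of values of $\ve$. Since the costs are continuous, their limits satisfy \eqref{eq:subgradients}. By \eqref{eq:approx-adjoint} and the continuity of $DF_i$, the vectors $p_n, \dots, p_1$ converge in turn, and their limits satisfy \eqref{eq:adjoint}. Passing to the limit in \eqref{eq:approx-max} with $\s{w} = (0,\dots,0,v,0,\dots,0)$, which lies in $K$ by Lemma \ref{lem:facts}(ii), gives \eqref{eq:max}.
\end{proof}

\section{Application to State and Mixed Constraints}
\label{sec:constraints}

In \cite{KG}, conditions for constrained problems are reached from Theorem \ref{thm:main} through a decrease principle and exact penalization, assuming that the sets $\U_i$ are Clarke regular. The normal cone form of these conditions can be obtained directly by adding a term to $P$, and no regularity is then required. The result is an instance of the nonsmooth Fritz John rule (see \cite{mordukhovich}), and we include it to show how little the proof has to change.

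Let $S_i \subseteq Q \times U_i$ $(1 \le i \le n-1)$ and $S_n \subseteq Q$ be closed. Call $\s{u} \in \cU$ \emph{feasible} if $(q_i,u_i) \in S_i$ for $1 \le i \le n-1$ and $q_n \in S_n$.

\begin{theorem}
\label{thm:constrained}
Let the standing assumptions hold, and let $\s{u}$ be a local minimizer of $J$ among feasible controls. Then there are subgradients as in \eqref{eq:subgradients}, a number $\lambda_0 \in \{0,1\}$, and normals
\[
(\alpha_i,\beta_i) \in N_{S_i}^L(q_i,u_i) \quad (1 \le i \le n-1), \qquad \alpha_n \in N_{S_n}^L(q_n),
\]
with $(\lambda_0,\boldsymbol{\alpha},\boldsymbol{\beta}) \ne 0$, such that the costates
\[
p_n = -\lambda_0 a_n - \alpha_n, \qquad p_i = -\lambda_0 a_i - \alpha_i + D_qF_i(q_i,u_i)^* p_{i+1} \quad (1 \le i \le n-1)
\]
satisfy, with the convention $\beta_0 = 0$,
\[
D_uF_i(q_i,u_i)^* p_{i+1} - \lambda_0 b_i - \beta_i \in N_{\U_i}^L(u_i) \qquad (0 \le i \le n-1).
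\]
\end{theorem}

\begin{proof}
Use the same charts and normalization, and take $\rho \in (0,R)$ so small that $J(\s{v}) \ge 0$ for feasible $\s{v}$ with $|\s{v}| \le \rho$. Let $z = (\s{r},\s{c},\s{v},\s{s})$ range over the compact set given by $|z| \le \rho$, $\s{v} \in \cU$, and $s_i \in S_i$ for $1 \le i \le n$. In $\Lambda$ replace $(\Delta+\ve)|\s{v}|$ by $|\s{v}|^2$, and to $P$ add
\[
\frac12 |r_n - s_n|^2 + \frac12 \sum_{i=1}^{n-1} |(r_i,v_i) - s_i|^2 .
\]
If $P(z) = 0$ and $z \ne 0$, then $\s{v}$ is feasible and nonzero, so $\Lambda(z) = J(\s{v}) + |\s{v}|^2 > 0$. As in Step 2, for some $k > 0$ the function $\Lambda + kP$ has a minimizer $z$ with $|z| < \rho$.

Define $a_i, b_i, p_i$ by \eqref{eq:multipliers}, and put $(\alpha_i,\beta_i) = k((r_i,v_i) - s_i)$ and $\alpha_n = k(r_n - s_n)$. Then \eqref{eq:frechet} holds as before, and \eqref{eq:approx-adjoint} holds with $a_i + \alpha_i$ in place of $a_i$. Varying one $s_i$ or one $v_i$ at a time gives
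\begin{gather*}
(\alpha_i,\beta_i) \in \pF \chi_{S_i}(s_i), \qquad \alpha_n \in \pF \chi_{S_n}(s_n), \\
D_uF_i(r_i,v_i)^* p_{i+1} - b_i - \beta_i - 2v_i \in \pF \chi_{\U_i}(v_i).
\end{gather*}
The sets on the right are cones. Multiply these inclusions and the adjoint relations by $\lambda = 1/(1 + |\boldsymbol{\alpha}| + |\boldsymbol{\beta}|)$, and let $\rho \downarrow 0$. Along a sequence the bounded quantities $\s{a}$, $\s{b}$, $\lambda$, $\lambda\boldsymbol{\alpha}$, $\lambda\boldsymbol{\beta}$ converge, and hence so does $\lambda\s{p}$. The limits satisfy all the stated relations with some $\lambda_0 \ge 0$ and $\lambda_0 + |\boldsymbol{\alpha}| + |\boldsymbol{\beta}| = 1$. If $\lambda_0 > 0$, divide $\lambda_0, \boldsymbol{\alpha}, \boldsymbol{\beta}, \s{p}$ by $\lambda_0$.
\end{proof}

For pure state constraints, $S_i = S_i' \times U_i$, we have $\boldsymbol{\beta} = 0$. The adjoint relations then show that $\lambda_0$ and $\s{p}$ cannot both vanish.

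\section{Discussion}
\label{sec:discussion}

Three parts of the proof in \cite{KG} have been removed. The variational equation, its transition maps, and the double sum are unnecessary because the states are independent variables: $r_i$ occurs in at most two residuals, and differentiating them gives the adjoint equation. No subgradient of a sum has to be split, because each cost has its own block of variables. Finally, Subbotin's theorem is not invoked. The copy $\s{c}$ leaves the Lipschitz costs unconstrained, while the cone and the norm act on $\s{v}$, where a one-sided variation suffices.

Both the margin $\ve$ and the passage to nearby points are needed in this argument, even when $n = 1$, $Q$ is a point, and $\U_0 = U_0 = \R$. For $J(u) = -u^2$ the origin is $0$-critical but is not a local minimizer, so \eqref{eq:strict} fails without $\ve$. For $J(u) = -|u|$ the origin is $1$-critical, yet $\pF J(0)$ is empty, and the subgradients $\pm 1$ arise only as limits.

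The only properties of $K$ used before the last sentence of the proof are that it is a closed convex cone and that the Dini inequality holds on it. The limit of \eqref{eq:approx-max} therefore holds for any such cone, including one that couples the controls at different times.

\end{document}
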